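\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf The Narrowest Linear Conformal Band in Growing Dimension: Sharp Cube Root Asymptotics for Regular Problems with Independent Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A direct way to make a conformal prediction band short is to minimize its width on the data that also calibrate it. For bands around a linear predictor with $d$ coefficients and $N$ i.i.d.\ observations, Yang and Kuchibhotla bounded the resulting loss of coverage by a multiple of $\sqrt{d/N}$. We determine the loss to first order whenever $d\to\infty$ and $d/N\to0$, under three conditions: the covariates are a linear transform of independent variables with bounded fourth moments, the response has a smooth conditional density, and the narrowest population band is a nondegenerate optimum. No regression model is assumed. The coverage is then
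\[
1-\alpha-\{3+o(1)\}\Big(\frac{w^2}{2\pi v}\Big)^{1/3}\Big(\frac dN\Big)^{2/3},
\]
where $w$ and $-v$ are the density of the optimal absolute residual and its slope at the $(1-\alpha)$ quantile. We also expand the width and give a data-driven correction that removes the leading loss without sample splitting. These results follow from a growing-dimension counterpart of the cube root theorem of Kim and Pollard, with explicit constants, for estimators that maximize the number of interval constraints met by a linear predictor. Under conditions of the same kind, it gives the exact first-order errors of least median of squares and of the maximum score classifier. The constant is the ground state energy of a spherical spin glass.
\end{abstract}

\section{Introduction}\label{sec:intro}
A prediction set has to contain the future response with a stated probability, and it is useful only if it is small. Conformal prediction \citep{vovk} secures the first property for any predictor fitted in advance. It is then tempting to secure the second by searching for the predictor whose conformal set is smallest. Such a search overfits. The band it returns is too short for its nominal level, and its center is displaced from the best one. This paper computes the size of both effects for linear predictors with many coefficients.

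Formally, let $(X_i,Y_i)\in\R^d\times\R$, $1\le i\le N+1$, be i.i.d., and let the first $N$ pairs be observed. Among the bands $\{(x,y):|y-\theta^\top x|\le t\}$ that contain at least $\lceil(1-\alpha)(N+1)\rceil$ observations, take the narrowest. This is the linear version of efficiency first conformal prediction (EFCP), introduced by \citet[Algorithm 3]{yk}. Their validity first method (VFCP) recomputes $t$ on held-out data. They prove that EFCP loses $O(\sqrt{d/N})$ in coverage under every distribution, and that the excess width of VFCP is of at most the same order when the residual quantile functions are Lipschitz. They also remark that the coverage of EFCP in their experiments is better than their bounds guarantee.

Later work has gone in two directions. One restores validity after selection, by symmetrizing in the test point \citep{lzb}, by randomizing the choice \citep{hegazy}, or by adjusting the calibration rank for a finite library \citep{wu}. The other develops width or volume minimization as a method of training \citep{bai,lebars,braun}. For continuous families of predictors, the analyses of overfitting in this literature that we know of are upper bounds based on uniform convergence. They do not identify the loss that actually occurs, and so they do not say how much correction is needed.

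The same estimator has a longer history in robust statistics. At $\alpha=1/2$, the center of the narrowest band is the least median of squares fit of \citet{rousseeuw}. Like the mode estimator of \citet{chernoff} and the maximum score estimator of \citet{manski}, it converges at the rate $N^{-1/3}$ when $d$ is fixed. \citet{kp} showed that the limit is the maximizer of a Gaussian field with quadratic drift. This law is explicit in dimension one \citep{groeneboom}. In growing dimension, margin-based risk bounds give the rate $(d/N)^{1/3}$ up to logarithmic factors for estimators of this type; see \citet{mn} and, for the maximum score estimator, \citet{mbr}. We know of no earlier result that identifies the constant.

We find the constant throughout the range $1\ll d\ll N$. We assume that the design has independent components with bounded fourth moments, that the conditional density of the response is smooth, and that the population optimum is nondegenerate. One explicit quantity $\Delta$, of order $(d/N)^{2/3}$, then describes the problem. At the optimal population width, the fitted band covers an additional fraction $3\Delta$ of the sample, compared with the best population band, and a fraction $\Delta$ less of the population. EFCP therefore undercovers by $4\Delta$. The regression function may be nonlinear and the errors heteroscedastic, yet $\Delta$ depends on the distribution only through the law of one scalar, the optimal absolute residual. This allows a correction in the style of Akaike's criterion, in which the number of overfitted observations is of order $N^{1/3}d^{2/3}$ and not $d$.

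The proof covers a neighborhood of the optimum by polynomially many pieces, and compares the empirical process on each piece with L\'evy's Brownian field on $\R^d$. The comparison uses the smooth maximum method of \citet{chatterjee}, in the spirit of the reduction of sparse cut problems to spin glasses by \citet{dms}. The link between fields with isotropic increments and spin glasses is known \citep{fs,klimovsky}. The value of the Gaussian maximum that we need is the one given by the ground state formula of \citet{cs}. Our covariance function is singular and falls outside their hypotheses, so we include a direct proof. Its upper bound adapts the argument of \citet{guerra}. Its lower bound adapts the iterations of \citet{bolthausen}, \citet{subag} and \citet{ams}. What is new here is the reduction of the statistical problem to this Gaussian one, and its consequences.

\paragraph{Organization.} Section~\ref{sec:formulation} states the problem and fixes notation. Section~\ref{sec:efcp} gives the coverage and width of EFCP. Section~\ref{sec:corrected} introduces the correction, and Section~\ref{sec:comparison} compares the resulting methods. Section~\ref{sec:general} contains the general cube root theorem and its applications to regression and classification. Section~\ref{sec:summary} concludes. All proofs are in the supplement.

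\subsection{Problem Formulation}\label{sec:formulation}
For $\theta\in\R^d$, let $F_\theta(t):=\PP(|Y-\theta^\top X|\le t)$ and let $Q_{\alpha,\theta}$ be its $(1-\alpha)$ quantile. For a rank $r\in\{1,\dots,N\}$, let $T_{r,\theta}$ be the $r$-th smallest of $|Y_i-\theta^\top X_i|$, $i\le N$. The narrowest band of rank $r$ is
\begin{equation}\label{eq:band}
\wh C_r:=\{(x,y):|y-\wh\theta^\top x|\le \wh T\},\qquad \wh T:=T_{r,\wh\theta}=\min_{\theta\in\R^d}T_{r,\theta}.
\end{equation}
The minimum is attained, since it is the smallest value of finitely many linear programs. Any measurable minimizer may be used. EFCP takes $r=\lceil(1-\alpha)(N+1)\rceil$. Given the data, the coverage of $\wh C_r$ is $F_{\wh\theta}(\wh T)$, and the half-width that its center would need for coverage $1-\alpha$ is $Q_{\alpha,\wh\theta}$. We ask the following.
\begin{quote}
When a band is fitted and calibrated on the same observations, what are its coverage and width to first order? How far must the rank be raised to recover coverage $1-\alpha$?
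\end{quote}

\paragraph{Notation.} The level $\alpha\in(0,1)$ is fixed. The dimension and the law of the data may change with $N$. Unless stated otherwise, limits are taken as
\begin{equation}\label{eq:regime}
d\to\infty\qquad\text{and}\qquad \delta:=(d/N)^{1/3}\to0 .
\end{equation}
We write $\|\cdot\|$ for the Euclidean norm, $\Sigma:=\E[XX^\top]$, $\|\theta\|_\Sigma^2:=\theta^\top\Sigma\theta$, and $a\wedge b:=\min\{a,b\}$. The law of one observation is $P$, and the empirical measure is $P_N$.

\section{Coverage and Width of EFCP}\label{sec:efcp}
We use three assumptions, with a constant $M\ge1$ that does not depend on $N$.
\begin{enumerate}[label=\bf(A\arabic*)]
\item\label{A1} $X=\Lambda U$, where $\Lambda$ is an invertible matrix and $U$ has independent coordinates with $\E U_j=0$, $\E U_j^2=1$ and $\E U_j^4\le M$. As an exception, $U_1\equiv1$ is allowed, to provide an intercept.
\item\label{A2} Given $X$, the response has a twice differentiable density on $\R$. The density and its first two derivatives are bounded by $M$.
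\item\label{A3} There is $\theta^*\in\R^d$ such that, with $q:=Q_{\alpha,\theta^*}$,
\[
F_\theta(q)\le 1-\alpha-M^{-1}\big(\|\theta-\theta^*\|_\Sigma^2\wedge1\big)\qquad\text{for all }\theta\in\R^d .
\]
\end{enumerate}
Assumption~\ref{A1} permits discrete covariates and any nonsingular covariance. Assumption~\ref{A3} says that $\theta^{*\top}x\pm q$ is the narrowest population band, and that coverage falls quadratically when its center is moved. Write $\xi:=Y-\theta^{*\top}X$. Given~\ref{A1}, the other two assumptions hold in the following examples, which are verified in Section~\ref{app:cor}.
\begin{itemize}
\item \textbf{Heteroscedastic regression.} Here $\xi=\sigma(X)Z$, where $Z$ is standard normal and independent of $X$, and $\sigma(\cdot)$ is any function with values in a fixed compact subset of $(0,\infty)$.
\item \textbf{Misspecified regression.} Here $U_1\equiv1$, and $(\xi,U_1,\dots,U_k)$ has a fixed law and is independent of the other coordinates of $U$. It suffices that~\ref{A2} and~\ref{A3} hold, with optimal coefficient zero, for the $k$-dimensional problem of predicting $\xi$ from $(U_1,\dots,U_k)$. The conditional law of $\xi$ may be skewed and may depend nonlinearly on these coordinates.
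\end{itemize}
Define
\begin{equation}\label{eq:Delta}
w:=F_{\theta^*}'(q),\qquad v:=-F_{\theta^*}''(q),\qquad
\Delta:=\frac34\Big(\frac{w^2}{2\pi v}\Big)^{1/3}\Big(\frac dN\Big)^{2/3}.
\end{equation}
Also let $\zeta:=N^{-1}\sum_{i\le N}\one\{|\xi_i|\le q\}-(1-\alpha)$. This variable has mean zero and variance $\alpha(1-\alpha)/N$. It is the calibration noise that would be present even if $\theta^*$ were known.

\begin{thm}\label{thm:efcp}
Assume~\ref{A1}--\ref{A3} and~\eqref{eq:regime}. Then $w$ and $v$ are eventually bounded away from zero and infinity. Let $r=N(1-\alpha+\varepsilon)$ be a possibly data-dependent rank such that the sequence $\varepsilon/\delta^2$ is uniformly integrable. The band~\eqref{eq:band} satisfies
\begin{align}
F_{\wh\theta}(\wh T)&=1-\alpha+\varepsilon-\zeta-4\Delta+o_p(\delta^2),\label{eq:cov}\\
\wh T&=q+(\varepsilon-\zeta-3\Delta)/w+o_p(\delta^2),\label{eq:width}\\
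Q_{\alpha,\wh\theta}&=q+\Delta/w+o_p(\delta^2),\label{eq:needed}\\
\|\wh\theta-\theta^*\|_\Sigma^2&=2\Delta/v+o_p(\delta^2).\label{eq:error}
\end{align}
The remainder in~\eqref{eq:cov} is also $o(\delta^2)$ in $L^1$. In particular, for $r=\lceil(1-\alpha)(N+1)\rceil$,
\begin{equation}\label{eq:main}
\PP\big((X_{N+1},Y_{N+1})\in\wh C_r\big)=1-\alpha-\{3+o(1)\}\Big(\frac{w^2}{2\pi v}\Big)^{1/3}\Big(\frac dN\Big)^{2/3}.
\end{equation}
\end{thm}

The proof is in Section~\ref{app:efcp}. For Gaussian errors of constant variance, $w^2/v=2\phi(z)/z$, where $\phi$ is the standard normal density and $z$ is the normal $(1-\alpha/2)$ quantile. At $\alpha=0.1$, the leading loss in~\eqref{eq:main} is about $0.81\,(d/N)^{2/3}$.

Under our assumptions the loss is thus of smaller order than the distribution-free bound $\sqrt{d/N}$ in Proposition 1 of \citet{yk}. It is of larger order than the $d/N$ that a count of parameters suggests. It exceeds the calibration noise $\zeta$ once $d\gg N^{1/4}$. From that point on, by~\eqref{eq:cov}, EFCP undercovers conditionally on the data with probability tending to one.

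\section{Corrected EFCP}\label{sec:corrected}
The constant in~\eqref{eq:main} involves two derivatives of a one-dimensional distribution function. They can be estimated from the residuals of the uncorrected fit, without estimating any $d\times d$ matrix. Algorithm~\ref{alg} does so and raises the rank accordingly.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\KwIn{Data $(X_i,Y_i)$, $i\le N$, and coverage level $1-\alpha$.}
Compute the EFCP band. Let $\wh T$ be its half-width and $\wh F$ the empirical distribution function of its $N$ absolute residuals.\;
With $b:=(d/N)^{1/9}$, set
\[
\wh w:=\frac{\wh F(\wh T+b)-\wh F(\wh T-b)}{2b},\qquad
\wh v:=\frac{2\wh F(\wh T)-\wh F(\wh T+b)-\wh F(\wh T-b)}{b^2}.
\]\;
Set $\wh\lambda:=3\{\wh w^2/(2\pi\wh v)\}^{1/3}\wedge\log(N/d)$, or $\wh\lambda:=\log(N/d)$ if $\wh v\le0$.\;
\Return the band $\wh C_{\wh r}$ of~\eqref{eq:band}, where $\wh r:=N\wedge\lceil(N+1)(1-\alpha+\wh\lambda\delta^2)\rceil$.
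\caption{Corrected Efficiency First Conformal Prediction}\label{alg}
\end{algorithm}

\begin{thm}\label{thm:corrected}
Under~\ref{A1}--\ref{A3} and~\eqref{eq:regime}, the band returned by Algorithm~\ref{alg} satisfies
\[
\PP\big((X_{N+1},Y_{N+1})\in\wh C_{\wh r}\big)=1-\alpha+o(\delta^2),
\]
and its half-width is $q+(\Delta-\zeta)/w+o_p(\delta^2)$.
\end{thm}

See Section~\ref{app:corrected} for the proof. By~\eqref{eq:cov}, no smaller multiple of $(d/N)^{2/3}$ removes the leading loss.

\section{Comparison of EFCP, Corrected EFCP and VFCP}\label{sec:comparison}
Table~\ref{tab} collects the leading terms. The last row applies~\eqref{eq:needed} to the part of the sample on which VFCP fits its center.

\begin{table}[htbp]
\centering
\caption{Leading terms under~\ref{A1}--\ref{A3} and~\eqref{eq:regime}, omitting the centered noise $\zeta$. VFCP fits $\wh\theta$ on a fixed fraction $p$ of the data. Its entry is for $Q_{\alpha,\wh\theta}$, the quantity that its final calibration step estimates.}\label{tab}
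\medskip
\begin{tabular}{lcc}
\hline
Method & Coverage $-\,(1-\alpha)$ & Half-width $-\,q$\\ \hline
EFCP & $-4\Delta$ & $-3\Delta/w$\\
Corrected EFCP & $o(\Delta)$ & $\Delta/w$\\
VFCP & $\ge0$ in finite samples & $p^{-2/3}\Delta/w$\\ \hline
\end{tabular}
\end{table}

Three quarters of the coverage lost by EFCP is due to a band that is shorter than the population optimum. The other quarter is due to the error in its center. Recalibration repairs the coverage but leaves the error in the center, which is then paid for in width. With an even split, VFCP pays $2^{2/3}\approx1.59$ times as much as corrected EFCP. In return it is valid without~\ref{A1}--\ref{A3}.

The excess $\Delta/w$ is a cost of fitting by width, and other fits can avoid it in special models. In the linear model with Gaussian covariates and errors, least squares has $\|\wh\theta-\theta^*\|_\Sigma^2=O_p(d/N)$, and hence excess half-width $O_p(d/N)$. There, at equal coverage, the center chosen to minimize width needs a wider band than least squares does.

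\section{Cube Root Asymptotics in Growing Dimension}\label{sec:general}
Theorem~\ref{thm:efcp} rests on a more general result. Suppose that we observe i.i.d.\ pairs $(X_i,I_i)$, where $I_i\subseteq\R$ is an interval, possibly unbounded. Set
\[
\Psi(\theta):=\PP(\theta^\top X\in I),\qquad \Psi_N(\theta):=\frac1N\sum_{i\le N}\one\{\theta^\top X_i\in I_i\}.
\]
A band of half-width $q$ corresponds to $I=[Y-q,Y+q]$, and a linear classifier corresponds to a half-line. Fix $\theta^*$, put $J(u):=\one\{\theta^{*\top}X+u\in I\}$, and consider the following conditions.
\begin{enumerate}[label=\bf(B\arabic*)]
\item\label{B1} There are functions $w_0\ge0$, $v_0$ and $\ell_0$, bounded in absolute value by $M$, such that almost surely, for all $u,u'\in\R$,
\begin{gather*}
\PP(J(u)\ne J(u')\mid X)\le M|u-u'|,\\
\big|\PP(J(u)\ne J(u')\mid X)-w_0(X)|u-u'|\big|\le M(u^2+u'^2),\\
\big|\E[J(u)-J(0)\mid X]-\ell_0(X)u+v_0(X)u^2/2\big|\le M|u|^3 .
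\end{gather*}
\item\label{B2} $\Psi(\theta^*)-\Psi(\theta)\ge M^{-1}(\|\theta-\theta^*\|_\Sigma^2\wedge1)$ for all $\theta\in\R^d$.
\end{enumerate}

\begin{thm}\label{thm:general}
Assume~\ref{A1}, \ref{B1}, \ref{B2} and~\eqref{eq:regime}. Set $w:=\E w_0(X)$ and $v:=\E v_0(X)$. Then $\liminf v>0$. With $\Delta$ given by the last formula in~\eqref{eq:Delta}, every estimator with $\Psi_N(\wh\theta)\ge\max_\theta\Psi_N(\theta)-o_p(\delta^2)$ satisfies
\begin{gather*}
\Psi(\theta^*)-\Psi(\wh\theta)=\Delta+o_p(\delta^2),\qquad
\Psi_N(\wh\theta)-\Psi_N(\theta^*)=3\Delta+o_p(\delta^2),\\
\|\wh\theta-\theta^*\|_\Sigma^2=2\Delta/v+o_p(\delta^2).
\end{gather*}
\end{thm}

The proof is in Section~\ref{app:general}. The numerical constant comes from L\'evy's Brownian field, the continuous centered Gaussian field $B$ on $\R^d$ with $B(0)=0$ and $\E(B(x)-B(y))^2=\|x-y\|$.

\begin{prop}\label{prop:levy}
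As $d\to\infty$, $\ d^{-1/2}\,\E\sup_{\|x\|\le1}B(x)\to\gamma:=(27/2)^{1/4}$.
\end{prop}

See Section~\ref{app:levy} for the proof. To see how it is used, consider coefficients at $\Sigma$-distance $\rho\delta$ from $\theta^*$. The largest random gain in $\Psi_N$ among them turns out to be $a\sqrt\rho\,\delta^2$, where $a^2=\gamma^2w\sqrt{2/\pi}$. The population loss at the coefficients that matter is $v\rho^2\delta^2/2$. At the value of $\rho$ that maximizes the difference, the gain is $4\Delta$ and the loss is $\Delta$. The same proportions hold in expectation for Brownian motion with parabolic drift on the line; see \citet{janson}.

For fixed $d$, the limit law depends on a Hessian matrix and on a covariance kernel, and both vary with the model. The main step of our proof shows that in high dimension both can be treated as isotropic, after fixing a few features of $\theta-\theta^*$. These features take too few values to affect the maximum. This is why only the averages $w$ and $v$ remain.

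\subsection{Least Median of Squares}
At $\alpha=1/2$, equation~\eqref{eq:error} gives the error of least median of squares. Under~\ref{A1} and~\eqref{eq:regime}, with $N(0,\sigma^2)$ errors independent of $X$ and $\sigma$ fixed, the ratio $\|\wh\theta-\theta^*\|_\Sigma/(\sigma\delta)$ converges in probability to a constant close to $1.36$. For Gaussian designs, linear contrasts also become normal, in contrast with the fixed-dimensional limit. Call $\wh\theta$ equivariant if it respects invertible linear changes of $X$ and the addition of a linear function of $X$ to $Y$. This is automatic when the minimizer in~\eqref{eq:band} is unique.

\begin{cor}\label{cor:normal}
In Theorem~\ref{thm:efcp}, suppose further that $r$ is nonrandom, $X\sim N(0,\Sigma)$, $\xi$ is independent of $X$, and $\wh\theta$ is equivariant. Then, for any nonrandom nonzero vectors $x\in\R^d$,
\[
\Big(\frac{vd}{2\Delta\,x^\top\Sigma^{-1}x}\Big)^{1/2}x^\top(\wh\theta-\theta^*)\to N(0,1)\quad\text{in distribution}.
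\]
\end{cor}

\subsection{Maximum Score Classification}
Let $Y\in\{-1,1\}$, let $X_0$ be an additional real covariate, and predict $1$ when $X_0+\theta^\top X\ge0$. The maximum score estimator minimizes the number of training errors. Here $\Psi(\theta)$ is the probability of a correct prediction. Let $f_\pm(\cdot\mid X)$ be the conditional subdensities of $X_0+\theta^{*\top}X$ on the events $\{Y=\pm1\}$.

\begin{cor}\label{cor:score}
Assume~\ref{A1}, \ref{B2} and~\eqref{eq:regime}, and let $f_\pm$ and their first two derivatives be bounded by $M$. The excess misclassification risk of the maximum score estimator is $\Delta+o_p(\delta^2)$, with $w=\E(f_++f_-)(0\mid X)$ and $v=\E(f_+'-f_-')(0\mid X)$.

In particular, consider logistic regression with standard Gaussian covariates, no intercept, and a coefficient vector of fixed norm $\beta>0$. Under~\eqref{eq:regime}, any halfspace through the origin with the fewest training errors has excess risk
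\[
\Big\{\frac{3}{4\sqrt{2\pi}}\Big(\frac2\beta\Big)^{1/3}+o_p(1)\Big\}\Big(\frac dN\Big)^{2/3}.
\]
\end{cor}
Both corollaries are proved in Section~\ref{app:cor}.

\section{Summary and Future Directions}\label{sec:summary}
For smooth, nondegenerate problems with independent components and $1\ll d\ll N$, we have found the first-order coverage and width of the narrowest linear conformal band, and a correction that removes its leading undercoverage. The same argument gives explicit constants for classical cube root estimators in growing dimension.

The results are asymptotic. We give no rate for the remainders, and the corrected band has no finite-sample guarantee. Assumption~\ref{A1} need not hold when the covariates are themselves fitted regression functions, as in aggregation, and it would be useful to know the constant for such designs. We also do not treat the regime in which $d/N$ has a positive limit. Finally, we study exact and near-exact optimizers without saying how to compute them. The lower bound in Proposition~\ref{prop:levy} comes from a gradient iteration, which suggests looking for an efficient method of that form.

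\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}\Large\bf Supplement: Proofs\end{center}

Positive constants $c$ and $C$ depend only on $M$ and $\alpha$, unless a subscript says otherwise, and $N$ is taken sufficiently large. We use the coordinates $h=\Lambda^\top(\theta-\theta^*)$, so that $(\theta-\theta^*)^\top X=h^\top U$ and $\|h\|=\|\theta-\theta^*\|_\Sigma$. By~\ref{A1},
\begin{equation}\label{eq:moments}
\E(h^\top U)^2=\|h\|^2,\qquad \E(h^\top U)^4\le C\|h\|^4 .
\end{equation}
Sections~\ref{app:levy} and~\ref{app:useful} do not use the other proofs. Section~\ref{app:general} uses only these two sections.

\section{Proof of Theorem~\ref{thm:efcp}}\label{app:efcp}
\paragraph{Step 1: population quantities.} Let $f(\cdot\mid X)$ be the conditional density of $\xi$, and take $I=[Y-q,Y+q]$. Then $J(u)=\one\{|\xi-u|\le q\}$. Note that $q\ge(1-\alpha)/(2M)$. If $0\le u'-u\le2q$, then
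\[
\PP(J(u)\ne J(u')\mid X)=\int_u^{u'}\{f(y+q\mid X)+f(y-q\mid X)\}\,dy .
\]
If $u'-u>2q$, the left side is at most $2M|u-u'|$, and $|u-u'|\le(u^2+u'^2)/q$. With Taylor's formula, this gives~\ref{B1}, for a larger constant, with
\[
w_0(X)=f(q\mid X)+f(-q\mid X),\qquad v_0(X)=f'(-q\mid X)-f'(q\mid X).
\]
Their means are the $w$ and $v$ of~\eqref{eq:Delta}, and both are at most $2M$. Condition~\ref{B2} is~\ref{A3}. Thus Theorem~\ref{thm:general} applies, and $v\ge c$. A nonnegative function on $\R$ with $|f''|\le M$ satisfies $f'^2\le2Mf$. For the marginal density of $\xi$, this gives $v\le2\sqrt{2Mw}$, so $w\ge c$.

Put $g_{h,s}:=\one\{|\xi-h^\top U|\le q+s\}$ and $G(h,s):=Pg_{h,s}$. By~\ref{A2},
\begin{equation}\label{eq:lip}
P|g_{h,s}-g_{h',s'}|\le2M(\|h-h'\|+|s-s'|).
\end{equation}
For $s>-q$, we have $\partial_sG(h,s)=\E[f(h^\top U+q+s\mid X)+f(h^\top U-q-s\mid X)]$. Hence
\begin{equation}\label{eq:slope}
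|\partial_sG(h,s)-w|\le2M(\|h\|+|s|),
\end{equation}
and $|\partial_sG(h,s)-\partial_sG(0,s)|\le2M(\|h\|\wedge1)$. Integrating the last bound when $|s|\le1$, and using~\eqref{eq:lip} otherwise, gives
\begin{equation}\label{eq:mixed}
|G(h,s)-G(0,s)-G(h,0)+G(0,0)|\le C(\|h\|\wedge1)(|s|\wedge1),\qquad s\ge-q.
\end{equation}
We also have
\begin{equation}\label{eq:growth}
\begin{aligned}
G(0,s)&\ge1-\alpha+c(s\wedge1)&&\text{for }s\ge0,\\
G(h,s)&\le1-\alpha-c(|s|\wedge1)&&\text{for }-q\le s\le0\text{ and all }h.
\end{aligned}
\end{equation}
For $\|h\|\le w/(8M)$, these follow from~\eqref{eq:slope}, monotonicity in $s$, and $G(h,0)\le G(0,0)=1-\alpha$. For larger $\|h\|$, use $G(h,s)\le G(h,0)$ and~\ref{A3}.

\paragraph{Step 2: localization.} Almost surely, no band has more than $d+1$ observations on its boundary. Otherwise some $d+2$ responses would lie in a subspace of dimension at most $d+1$, determined by their covariates and a choice of signs, and this has probability zero by~\ref{A2}. Let $\wh h$ correspond to $\wh\theta$, and let $\wh s:=\wh T-q$. By minimality of $\wh T$, a band of half-width $\wh T$ has at most $r-1$ observations in its interior. Therefore
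\begin{equation}\label{eq:count}
1-\alpha+\varepsilon\le P_Ng_{\wh h,\wh s}\le\max_hP_Ng_{h,\wh s}\le1-\alpha+\varepsilon+\delta^3 .
\end{equation}
Set $\omega(h,s):=(P_N-P)(g_{h,s}-g_{0,0})$, so that $P_Ng_{h,s}=G(h,s)+\zeta+\omega(h,s)$. Proposition~\ref{prop:chain} applies to this process by~\eqref{eq:lip}. Write
\[
\bar h:=\|\wh h\|\wedge1,\quad \bar s:=|\wh s|\wedge1,\quad x:=1+(\bar h+\bar s)/\delta,\quad \Omega:=\max\{|\omega(\wh h,\wh s)|,|\omega(0,\wh s)|\}.
\]
By~\eqref{eq:growth} and~\eqref{eq:count}, for either sign of $\wh s$,
\begin{equation}\label{eq:sbar}
\bar s\le C(\delta^3+|\varepsilon|+|\zeta|+\Omega).
\end{equation}
Next,~\eqref{eq:count} gives $G(0,\wh s)-G(\wh h,\wh s)\le\delta^3+2\Omega$. By~\ref{A3} and~\eqref{eq:mixed}, it follows that $\bar h^2\le C(\delta^3+\Omega+\bar h\bar s)$, and so $\bar h^2\le C(\delta^3+\Omega+\bar s^2)$. Since $\Omega\le2$ and $|\varepsilon|\le1$, we obtain
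\[
x^2\le C\{1+\delta^{-2}(|\varepsilon|+\zeta^2+\Omega)\}.
\]
Proposition~\ref{prop:chain}(b) gives $\Omega\le S\delta^2x^{3/4}$ with $\E S^2\le C$. Young's inequality now yields
\begin{equation}\label{eq:ui}
x^2+\Omega/\delta^2\le C\big(1+|\varepsilon|/\delta^2+\zeta^2/\delta^2+S^{8/5}\big).
\end{equation}
The right side is uniformly integrable, because $\E\zeta^2/\delta^2\le\delta/d\to0$. In particular $\|\wh h\|=O_p(\delta)$, and~\eqref{eq:sbar} gives $\wh s=O_p(\delta^2+N^{-1/2})=o_p(\delta)$.

\paragraph{Step 3: the expansions.} For any random $h$ with $\|h\|=O_p(\delta)$, Proposition~\ref{prop:chain}(a) gives $\omega(h,\wh s)-\omega(h,0)=o_p(\delta^2)$. With~\eqref{eq:mixed}, this shows that
\[
P_N(g_{h,\wh s}-g_{0,\wh s})=P_N(g_{h,0}-g_{0,0})+o_p(\delta^2).
\]
Apply this to $\wh h$ and to an exact maximizer of $h\mapsto P_Ng_{h,0}$, which has norm $O_p(\delta)$ by Theorem~\ref{thm:general}. By~\eqref{eq:count}, $\wh\theta$ maximizes $\Psi_N$ up to $o_p(\delta^2)$. Theorem~\ref{thm:general} now gives~\eqref{eq:error}, together with
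\[
G(\wh h,0)=1-\alpha-\Delta+o_p(\delta^2),\qquad \omega(\wh h,\wh s)=4\Delta+o_p(\delta^2).
\]
By~\eqref{eq:ui}, the last remainder is also $o(\delta^2)$ in $L^1$. Since $F_{\wh\theta}(\wh T)=P_Ng_{\wh h,\wh s}-\zeta-\omega(\wh h,\wh s)$, equation~\eqref{eq:count} proves~\eqref{eq:cov}. For EFCP, $\varepsilon=O(1/N)$, and taking expectations gives~\eqref{eq:main}.

Finally,~\eqref{eq:slope} shows that $G(\wh h,s)=1-\alpha-\Delta+ws+o_p(\delta^2)$ whenever $s=o_p(\delta)$. Taking $s=\wh s$ and comparing with~\eqref{eq:cov} gives~\eqref{eq:width}. Taking $s=(\Delta\pm\eta\delta^2)/w$ for arbitrary fixed $\eta>0$, and using monotonicity in $s$, gives~\eqref{eq:needed}.\qed

\section{Proof of Theorem~\ref{thm:corrected}}\label{app:corrected}
Use the notation of Section~\ref{app:efcp} for the uncorrected fit. By~\eqref{eq:lip}, for every $y\in\R$,
\[
|\wh F(\wh T+y)-F_{\theta^*}(q+y)|\le\sup_{h,s}|(P_N-P)g_{h,s}|+C(\bar h+\bar s).
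\]
The right side has mean $O(\delta)$, by~\eqref{eq:ui} and~\eqref{eq:vc}. The third derivative of $F_{\theta^*}$ is bounded by $2M$ on $(0,\infty)$. Since $b=\delta^{1/3}$, Taylor's formula gives
\[
\E|\wh w-w|+\E|\wh v-v|=O(\delta/b^2+b)=O(\delta^{1/3}).
\]
Let $\lambda:=4\Delta/\delta^2$. It is a Lipschitz function of $(w,v)$ on a neighborhood of fixed size of the true value. By Markov's inequality, $(\wh w,\wh v)$ leaves that neighborhood with probability $O(\delta^{1/3})$. Hence $\E|\wh\lambda-\lambda|=O(\delta^{1/3}\log(1/\delta))\to0$.

As $\delta^2\log(N/d)\to0$, the truncation of $\wh r$ at $N$ is eventually inactive. So $\wh r=N(1-\alpha+\varepsilon)$ with $\E|\varepsilon-4\Delta|=o(\delta^2)$. This rank satisfies the condition of Theorem~\ref{thm:efcp}, and both claims follow from~\eqref{eq:cov} and~\eqref{eq:width}.\qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
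Let $g_h:=J(h^\top U)$. By~\ref{B1}, $P|g_h-g_{h'}|\le M\|h-h'\|$, so Proposition~\ref{prop:chain} applies. In this section we rescale by $\delta$, and define
\begin{equation}\label{eq:W}
W(h):=\delta^{-2}(P_N-P)(g_{\delta h}-g_0),\qquad D(h):=\delta^{-2}P(g_0-g_{\delta h}).
\end{equation}
The vector $\wh h:=\Lambda^\top(\wh\theta-\theta^*)/\delta$ maximizes $W-D$ up to $o_p(1)$. Put $x:=\|\wh h\|\wedge\delta^{-1}$. Comparison with $h=0$, together with~\ref{B2} and Proposition~\ref{prop:chain}(b), gives $x^2/M\le S(1+x)^{3/4}+o_p(1)$. Thus $\|\wh h\|=O_p(1)$.

\paragraph{Step 1: the drift is nearly isotropic.} Let $V:=\E[v_0(X)UU^\top]$, whose operator norm is at most $M$. The linear term in the expansion of $Pg_h$ vanishes, because $h=0$ is a maximizer. By~\ref{B1} and~\eqref{eq:moments},
\begin{equation}\label{eq:drift}
|D(h)-h^\top Vh/2|\le C\delta\|h\|^3 .
\end{equation}
Letting $h\to0$ in~\ref{B2} shows that all eigenvalues of $V$ are at least $2/M$.

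The variables $U_iU_j-\one\{i=j\}$, $2\le i\le j\le d$, are orthogonal in $L^2$ and have second moments at most $M$. Their inner products with $v_0(X)$ are the corresponding entries of $V-vI_d$. By Bessel's inequality, the sum of squares of these entries is at most $M^3$. The first row of $V-vI_d$ has norm at most $2M$. Hence the Frobenius norm satisfies
\begin{equation}\label{eq:frob}
\|V-vI_d\|_F\le C .
\end{equation}
Some eigenvalue of $V$ is therefore within $C/\sqrt d$ of $v$, and $\liminf v\ge2/M$.

Define
\[
\sigma^2:=w\sqrt{2/\pi},\qquad a:=\gamma\sigma,\qquad \varphi(\rho):=a\sqrt\rho-v\rho^2/2,\qquad \rho_*:=(a/(2v))^{2/3}.
\]
The sequences $a$ and $\rho_*$ are bounded. The function $\varphi$ is maximized on $[0,\infty)$ at $\rho_*$, and
\begin{equation}\label{eq:phi}
\varphi(\rho_*)=\tfrac32v\rho_*^2,\qquad \varphi(\rho)\le\varphi(\rho_*)-\tfrac v2(\rho-\rho_*)^2,\qquad \tfrac12v\rho_*^2\delta^2=\Delta .
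\end{equation}
The last identity uses $a^4=27w^2/\pi$.

Fix $A\ge1$ larger than $\rho_*$ for all large $N$, and then fix $\eta\in(0,1)$. Below, $o_\eta(1)$ denotes a quantity bounded in absolute value by a function of $(\eta,A,M)$ that tends to zero with $\eta$. Let $\Pi$ project onto the eigenvectors of $V$ whose eigenvalues differ from $v$ by more than $\eta$. Its rank is at most $C/\eta^2$, by~\eqref{eq:frob}. Write $\rho(h):=\|h-\Pi h\|$. For large $N$,~\eqref{eq:drift} gives
\begin{equation}\label{eq:drift2}
D(h)=\tfrac12(\Pi h)^\top V(\Pi h)+\tfrac v2\rho(h)^2+o_\eta(1),\qquad\|h\|\le A.
\end{equation}

\paragraph{Step 2: upper bound on the noise.} Take $\tau$ and $u_1,\dots,u_k$ from Proposition~\ref{prop:regular}. Call a subset $T$ of the ball of radius $A$ \emph{regular} if, for all $h,h'\in T$,
\[
\|h-h'\|_\infty\le\tau\qquad\text{and}\qquad|u_j^\top(h-h')|\le\tau\quad(j\le k).
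\]
By that proposition and~\ref{B1}, for large $N$ every regular set satisfies
\begin{equation}\label{eq:incr}
\big|\delta^{-1}P|g_{\delta h}-g_{\delta h'}|-\sigma^2\|h-h'\|\big|\le2\eta\qquad\text{for all }h,h'\in T .
\end{equation}
Take an $\eta$-net of the ball with at most $(3A/\eta)^d$ points. Divide the net into cells according to the following data of a point $h$:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item its coordinates, each rounded toward zero to a multiple of $\tau/2$;
\item the integers $\lfloor u_j^\top h/\tau\rfloor$, $j\le k$;
\item the part containing $\Pi h$, in a fixed partition of the ball of radius $A$ in the range of $\Pi$ into $C_{A,\eta}$ sets of diameter at most $\eta$;
\item the integer $\lfloor\rho(h)/\eta\rfloor$.
\end{enumerate}
The vector in (i) is $\tau/2$ times an integer vector whose squared norm, and hence $\ell_1$ norm, is at most $4A^2/\tau^2$. It therefore takes at most $(2d+1)^{4A^2/\tau^2}$ values. The other data take boundedly many values. So the number of cells is polynomial in $d$.

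Each cell $T$ is regular, by (i) and (ii). By (iii) and (iv), for any $h_0\in T$ the cell lies in the ball with center $\Pi h_0$ and radius $\rho(h_0)+2\eta$. The field $B$ has stationary increments and is self-similar with index $1/2$. Proposition~\ref{prop:levy} therefore gives
\[
\sigma d^{-1/2}\,\E\max_TB\le\{a+o(1)\}\sqrt{\rho(h_0)+2\eta}.
\]
Apply Proposition~\ref{prop:invariance} to every cell. Its failure probability is exponentially small in $d$, so with probability tending to one it holds for all cells at once. Pass from the net to the ball by Proposition~\ref{prop:chain}(a) and Markov's inequality. For large $N$, with probability at least $1-o_\eta(1)$,
\begin{equation}\label{eq:upper}
W(h)\le a\sqrt{\rho(h)}+o_\eta(1)\qquad\text{for all }\|h\|\le A .
\end{equation}

\paragraph{Step 3: lower bound on the noise.} The set
\[
T_0:=\{h:\|h\|\le\rho_*,\ \|h\|_\infty\le\tau/2,\ |u_j^\top h|\le\tau/2\ (j\le k),\ \|\Pi h\|\le\eta\}
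\]
is regular and contains $0$. A uniform point on any centered sphere of radius at most $\rho_*$ lies in $T_0$ with probability $1-o(1)$, uniformly in the radius, since $k$ and the rank of $\Pi$ are bounded. Composing $B$ with an independent uniform rotation preserves its law and its maximum over the ball of radius $\rho_*$. Given $B$, it moves a maximizer to a uniformly distributed direction. As $\sup_{T_0}B\ge0$, we get
\[
\E\sup_{T_0}B\ge\{1-o(1)\}\,\E\sup_{\|h\|\le\rho_*}B(h)=\{\gamma-o(1)\}\sqrt{\rho_*d}.
\]
Let $T\subseteq T_0$ be an $\eta$-net of $T_0$ with at most $(3A/\eta)^d$ points. By~\eqref{eq:dudley}, replacing $T_0$ by $T$ lowers the expectation by at most $o_\eta(1)\sqrt d$. Proposition~\ref{prop:invariance} then gives $\max_TW\ge a\sqrt{\rho_*}-o_\eta(1)$ with probability tending to one. On $T$,~\eqref{eq:drift2} gives $D\le v\rho_*^2/2+o_\eta(1)$. Thus, with probability tending to one,
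\begin{equation}\label{eq:lower}
\sup_h\{W(h)-D(h)\}\ge\varphi(\rho_*)-o_\eta(1).
\end{equation}

\paragraph{Step 4: conclusion.} Combine~\eqref{eq:phi}, \eqref{eq:drift2}, \eqref{eq:upper} and~\eqref{eq:lower}. For large $N$, outside an event of probability at most $\PP(\|\wh h\|>A)+o_\eta(1)$,
\[
\varphi(\rho_*)-o_\eta(1)\le W(\wh h)-D(\wh h)\le\varphi(\rho_*)-\frac v2\{\rho(\wh h)-\rho_*\}^2-\frac{\|\Pi\wh h\|^2}{M}+o_\eta(1).
\]
Then $\rho(\wh h)=\rho_*+o_\eta(1)$ and $\|\Pi\wh h\|=o_\eta(1)$. Letting $N\to\infty$, then $\eta\to0$, then $A\to\infty$, we find
\[
\|\wh h\|=\rho_*+o_p(1),\quad D(\wh h)=\tfrac12v\rho_*^2+o_p(1),\quad W(\wh h)-D(\wh h)=\tfrac32v\rho_*^2+o_p(1).
\]
By~\eqref{eq:phi}, these are the three claims.\qed

\section{Proof of Proposition~\ref{prop:levy}}\label{app:levy}
\paragraph{Reduction to a spin glass.} Dudley's entropy bound gives, for $0<\eta\le A$,
\begin{equation}\label{eq:dudley}
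\E\sup_{\|x\|,\|y\|\le A,\ \|x-y\|\le\eta}|B(x)-B(y)|\le C\sqrt{d\,\eta\log(3A/\eta)} .
\end{equation}
Let $m_d:=\E\sup_{\|x\|=1}B(x)$. The supremum over the sphere of radius $\rho\le1$ has mean $\sqrt\rho\,m_d$ and variance at most one. Using the radii $1/n,2/n,\dots,1$ and~\eqref{eq:dudley}, the expected supremum over the unit ball lies between $m_d$ and $m_d+\sqrt n+C\sqrt{d\log(3n)/n}$. It thus suffices to prove that $m_d/\sqrt d\to\gamma$.

The function $\psi(t):=(1-\sqrt{1-t})/\sqrt2$ is convex on $[-1,1]$ and has nonnegative Taylor coefficients. So there is a centered Gaussian field $H$ on the unit ball with covariance $\psi(x^\top y)$. On the unit sphere, $\E(H(x)-H(y))^2=\|x-y\|$, and hence $m_d=\E\sup_{\|x\|=1}H(x)$. Put
\[
b(t):=\sqrt{\psi''(t)}=2^{-5/4}(1-t)^{-3/4},\qquad t_*:=2/3 .
\]
Direct calculation gives
\begin{equation}\label{eq:gamma}
\psi'(t_*)=t_*\psi''(t_*),\qquad t_*b(t_*)+\int_{t_*}^1b(t)\,dt=2^{-5/4}3^{-1/4}(2+4)=\gamma .
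\end{equation}

\paragraph{Lower bound.} Fix $0=t_0<t_1<\dots<t_m=1$. Let $D_0:=\psi'(0)$ and $D_j:=\psi'(t_j)-\psi'(t_{j-1})$ for $1\le j<m$. We claim that, for $d\ge m$,
\begin{equation}\label{eq:ascent}
m_d\ge\sqrt{d-m}\,\sum_{j=0}^{m-1}\sqrt{D_j(t_{j+1}-t_j)} .
\end{equation}
Replacing $\psi$ by a Taylor polynomial removes an independent centered summand from $H$, which can only decrease the expected supremum. The $D_j$ converge as the degree grows. It therefore suffices to prove the claim for a Taylor polynomial of degree at least two. Then $H(x)=\langle Z,\Phi(x)\rangle$, where $Z$ is a finite-dimensional standard normal vector and $\Phi$ is a polynomial map with $\langle\Phi(x),\Phi(y)\rangle=\psi(x^\top y)$.

We build orthonormal vectors $e_1,\dots,e_m$ and points $x_j=\sum_{i\le j}\sqrt{t_i-t_{i-1}}\,e_i$, starting from $x_0=0$. Let $L_j$ be the orthogonal complement of $e_1,\dots,e_j$. Let $y_j$ be the projection of $\nabla H(x_j)-\nabla H(x_{j-1})$ onto $L_j$, and set $e_{j+1}:=y_j/\|y_j\|$. Here and below, terms involving $x_{-1}$ are omitted. For $u\in L_j$, we have $y_j^\top u=\langle Z,A_ju\rangle$, where $A_ju:=\partial_u\Phi(x_j)-\partial_u\Phi(x_{j-1})$. Moreover,
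\begin{equation}\label{eq:kernel}
\langle A_ju,\Phi(x)\rangle=\{\psi'(x_j^\top x)-\psi'(x_{j-1}^\top x)\}\,u^\top x .
\end{equation}
Differentiate~\eqref{eq:kernel} at $x=x_i$, $i\le j$, in any direction $u'$. Since $u^\top x_i=0$ and $x_i^\top x_j=t_i$, the result is $D_ju^\top u'$ if $i=j$, and zero if $i<j$. Thus $A_j/\sqrt{D_j}$ is an isometry on $L_j$ whose range is orthogonal to the ranges of $A_0,\dots,A_{j-1}$.

The map $A_j$ is determined by $y_0,\dots,y_{j-1}$. By successive Gaussian conditioning, $y_j/\sqrt{D_j}$ is standard normal on $L_j$ given these vectors, and $\E[Z\mid y_0,\dots,y_{m-1}]=\sum_jA_jy_j/D_j$. Using~\eqref{eq:kernel} at the unit vector $x_m$,
\[
\E[H(x_m)\mid y_0,\dots,y_{m-1}]=\sum_jy_j^\top x_m=\sum_j\|y_j\|\sqrt{t_{j+1}-t_j}.
\]
As $\E\|y_j\|\ge\sqrt{D_j(d-j-1)}$, this proves~\eqref{eq:ascent}.

Now return to the original $\psi$ and choose $t_{j+1}:=\psi'(t_j)/\psi''(t_*)$ for $j<n$. By~\eqref{eq:gamma} and strict convexity of $\psi'$, the increasing map $t\mapsto\psi'(t)/\psi''(t_*)$ lies above the diagonal on $[0,t_*)$ and fixes $t_*$. So $t_n\uparrow t_*$ as $n\to\infty$. For $j<n$, we have $D_j=b(t_*)^2(t_{j+1}-t_j)$, so the first $n$ terms in~\eqref{eq:ascent} sum to $b(t_*)t_n$. Divide $[t_n,1]$ into equal parts. As the mesh tends to zero, the lower limit of the sum of the remaining terms is at least $\int_{t_n}^1b$. Letting $n\to\infty$ gives $\liminf m_d/\sqrt d\ge\gamma$.

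\paragraph{Upper bound.} Fix $\kappa\in(t_*,1)$. On the unit sphere, $H$ has the law of $H(\sqrt\kappa\,\cdot)$ plus an independent field with covariance $\psi(x^\top y)-\psi(\kappa x^\top y)$. The mean squared increments of that field are at most $\|x-y\|\wedge4\{\psi(1)-\psi(\kappa)\}$. By Dudley's bound, its expected supremum divided by $\sqrt d$ tends to zero as $\kappa\to1$, uniformly in $d$. It remains to show that $\limsup d^{-1/2}\,\E\sup_{\|x\|^2=\kappa}H(x)\le\gamma$.

Take a new partition $t_*=t_0<\dots<t_m=\kappa$. Let $\Theta(t):=t\psi'(t)-\psi(t)$ and $b_j:=b(t_j)$. For $1\le j\le m$, set
\[
D_j:=\psi'(t_j)-\psi'(t_{j-1}),\qquad E_j:=\Theta(t_j)-\Theta(t_{j-1}),\qquad \mu_j:=(b_j-b_{j-1})/D_j .
\]
Since $b$ is a constant multiple of $(\psi')^{3/2}$, convexity gives $0<\mu_1\le\dots\le\mu_m$.

Consider a rooted tree of depth $m$ in which each vertex at depth $j-1$ has $n_j:=\lceil\exp(d\mu_j^2E_j/2)\rceil$ children. Attach to each vertex at depth $j\ge1$ a $N(0,D_jI_d)$ vector and a $N(0,E_j)$ scalar. Attach to the root a $N(0,\psi'(t_0)I_d)$ vector and a $N(0,\Theta(t_0))$ scalar. Take all of these independent of one another and of $H$. For a leaf $l$, let $z_l$ and $\chi_l$ be the sums of the vectors and of the scalars along its path.

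Compare the fields $H(x)+\chi_l$ and $z_l^\top x$, for $\|x\|^2=\kappa$. If the last common ancestor of $l$ and $l'$ has depth $j$, the first covariance minus the second, at $(x,l)$ and $(x',l')$, is
\[
\psi(x^\top x')-\psi(t_j)-\psi'(t_j)(x^\top x'-t_j).
\]
This is nonnegative by convexity, and it vanishes when $(x,l)=(x',l')$. Slepian's inequality gives the first bound in
\begin{equation}\label{eq:slepian}
\E\sup_{\|x\|^2=\kappa}H(x)+\E\max_l\chi_l\le\sqrt\kappa\,\E\max_l\|z_l\|\le\frac{\kappa b_m\sqrt d}{2}+\frac1{\sqrt d}\,\E\max_l\frac{\|z_l\|^2}{2b_m}.
\end{equation}
Following the child with the largest scalar at each step shows that
\[
\E\max_l\chi_l\ge\{1-o(1)\}\sum_j\sqrt{2E_j\log n_j}\ge\{1-o(1)\}\sqrt d\sum_j\mu_jE_j .
\]
For $z\in\R^d$ and $y\sim N(0,D_jI_d)$, a Gaussian integral and $b_j-\mu_jD_j=b_{j-1}$ give
\begin{equation}\label{eq:mgf}
\E\exp\Big(\frac{\mu_j\|z+y\|^2}{2b_j}\Big)=\Big(\frac{b_j}{b_{j-1}}\Big)^{d/2}\exp\Big(\frac{\mu_j\|z\|^2}{2b_{j-1}}\Big).
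\end{equation}
Consider a vertex at depth $j-1$ with vector path sum $z$, and let $R$ be the maximum of $\|z_l\|^2/(2b_m)$ over the leaves below it. Then
\[
\frac1{\mu_j}\log\E[e^{\mu_jR}\mid z]\le\frac{\|z\|^2}{2b_{j-1}}+\sum_{i\ge j}\frac{\log n_i+(d/2)\log(b_i/b_{i-1})}{\mu_i}.
\]
This follows by backward induction on $j$. Bound $e^{\mu_jR}$ by the sum over the $n_j$ children. For $j<m$, pass from $\mu_j$ to $\mu_{j+1}\ge\mu_j$ below each child by Jensen's inequality. Then apply~\eqref{eq:mgf}.

Use this bound at the root, with Jensen's inequality and $\E\|z\|^2=d\psi'(t_*)=dt_*b_0^2$. Substitution in~\eqref{eq:slepian} yields
\[
\limsup_{d\to\infty}\frac1{\sqrt d}\,\E\sup_{\|x\|^2=\kappa}H(x)\le\frac12\Big[\kappa b_m+t_*b_0+\sum_j\frac{\log(b_j/b_{j-1})}{\mu_j}-\sum_j\mu_jE_j\Big].
\]
We have $\log(b_j/b_{j-1})/\mu_j\le D_j/b_{j-1}$. Since $\Theta'(t)=t\psi''(t)$, we also have $\mu_jE_j\ge t_{j-1}(b_j-b_{j-1})$. As the mesh tends to zero, the sums of these two bounds converge to $\int_{t_*}^\kappa b$ and to $\int_{t_*}^\kappa t\,db(t)=\kappa b_m-t_*b_0-\int_{t_*}^\kappa b$, respectively. The upper limit is therefore at most $t_*b(t_*)+\int_{t_*}^\kappa b\le\gamma$.\qed

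\section{Proofs for the Examples and Corollaries}\label{app:cor}
If a random variable $R\ge0$ satisfies $\E R^4\le C(\E R^2)^2$, then the Paley--Zygmund inequality gives
\begin{equation}\label{eq:pz}
\E(R^2\wedge1)\ge c\,(\E R^2\wedge1).
\end{equation}

\paragraph{The examples of Section~\ref{sec:efcp}.} Assumption~\ref{A2} is immediate in both. In the first, $q$ lies in a fixed compact subset of $(0,\infty)$. The function $p(u):=\PP(|\xi-u|\le q\mid X)$ is even, is strictly decreasing in $|u|$, and has $p''(0)<0$. By compactness, $p(0)-p(u)$ is at least a fixed multiple of $u^2\wedge1$. Now apply~\eqref{eq:pz} to $R=|h^\top U|$.

In the second, split $h=(h',h'')$ and $U=(U',U'')$ after the first $k$ coordinates. Given $U''$, the band is a band for the $k$-dimensional problem, with coefficient $h'+(h''^\top U'')(1,0,\dots,0)^\top$. The norm $R$ of this coefficient has $\E R^2=\|h\|^2$ and $\E R^4\le C\|h\|^4$. So~\eqref{eq:pz} gives~\ref{A3}.

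\paragraph{Corollary~\ref{cor:normal}.} Rotating all the vectors $\Sigma^{-1/2}X_i$ preserves their joint law with the $\xi_i$. By equivariance, $\Sigma^{1/2}(\wh\theta-\theta^*)$ is spherically symmetric. Its norm is given by~\eqref{eq:error}, and $\sqrt d$ times a coordinate of a uniform unit vector is asymptotically standard normal.\qed

\paragraph{Corollary~\ref{cor:score}.} Take $I=[-X_0,\infty)$ if $Y=1$, and $I=(-\infty,-X_0)$ otherwise. Then
\begin{gather*}
\PP(J(u)\ne J(u')\mid X)=\Big|\int_{-u}^{-u'}(f_++f_-)(y\mid X)\,dy\Big|,\\
\E[J(u)-J(0)\mid X]=\int_{-u}^0(f_+-f_-)(y\mid X)\,dy .
\end{gather*}
Taylor's formula gives~\ref{B1} with the stated $w$ and $v$, and Theorem~\ref{thm:general} applies.

In the logistic model, rotate so that $X_0$ is the coordinate along the true coefficient and $X$ consists of the others. Changing $d$ by one does not affect the claim. Now $\theta^*=0$, $f_++f_-=\phi$, and $(f_+-f_-)(y)=\phi(y)\tanh(\beta y/2)$. Thus $w=(2\pi)^{-1/2}$ and $v=\beta w/2$. Also $\E[J(0)-J(u)\mid X]\ge c_\beta(u^2\wedge1)$, so~\eqref{eq:pz} gives~\ref{B2}. A halfspace with a nonpositive coefficient on $X_0$ has risk at least $1/2$, while the optimal risk is a constant below $1/2$. By uniform convergence over halfspaces, with probability tending to one every empirical minimizer has a positive coefficient on $X_0$. After rescaling, it is a maximum score estimator.\qed

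\section{Some Useful Propositions}\label{app:useful}
The first proposition applies both to $g_h$ in Section~\ref{app:general} and to $g_{h,s}$ in Section~\ref{app:efcp}. We write $\vartheta$ for the parameter, whose dimension is at most $d+1$. In both cases $P|g_\vartheta-g_{\vartheta'}|\le C\|\vartheta-\vartheta'\|$. The values of $g_\vartheta$ on $n\ge d$ observations are determined by the position of $\vartheta$ relative to $2n$ hyperplanes, so they form at most $(Cn/d)^{d+1}$ patterns. The VC dimension is therefore at most $Cd$. Theorems 2.6.7 and 2.14.1 of \citet{vw} give
\begin{equation}\label{eq:vc}
\big\|\sup_\vartheta|(P_N-P)g_\vartheta|\big\|_{L^2}\le C\sqrt{d/N}=C\delta^{3/2}.
\end{equation}

\begin{prop}\label{prop:chain}
Let $\omega(\vartheta):=(P_N-P)(g_\vartheta-g_0)$ for either family, and assume~\eqref{eq:regime}.
\begin{enumerate}[label=(\alph*)]
\item For fixed $0<\eta\le A$,
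\[
\limsup_N\ \delta^{-2}\,\E\sup_{\|\vartheta\|,\|\vartheta'\|\le A\delta,\ \|\vartheta-\vartheta'\|\le\eta\delta}|\omega(\vartheta)-\omega(\vartheta')|\le C\sqrt{\eta\log(3A/\eta)} .
\]
\item There is a random variable $S$ with $\E S^2\le C$ such that, for all $\vartheta$,
\[
|\omega(\vartheta)|\le S\delta^2\{1+(\|\vartheta\|\wedge1)/\delta\}^{3/4}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $\delta^3\le\epsilon\le\rho\le2$. We show that
\begin{equation}\label{eq:chain}
\Big\|\sup_{\|\vartheta\|,\|\vartheta'\|\le\rho,\ \|\vartheta-\vartheta'\|\le\epsilon}|\omega(\vartheta)-\omega(\vartheta')|\Big\|_{L^2}\le C\sqrt{\delta^3\epsilon\log(3\rho/\epsilon)}+C\delta^3\log^2(1/\delta).
\end{equation}
Put $\epsilon_j:=2^{-j}\epsilon$, and let $n\le C\log(1/\delta)$ be the first index with $\epsilon_n\le\delta^3$. Let $\pi_j$ map the ball of radius $\rho$ to the nearest point of an $\epsilon_j$-net with at most $(3\rho/\epsilon_j)^{d+1}$ points. The links at level $j\ge1$ are the pairs $(\pi_j\vartheta,\pi_{j-1}\vartheta)$. Those at level zero are the pairs $(\pi_0\vartheta,\pi_0\vartheta')$. A link at level $j$ has length at most $3\epsilon_j$. By Bernstein's inequality and a union bound, the largest increment of $\omega$ along such links has $L^2$ norm at most
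\[
C\sqrt{\delta^3\epsilon_j\log(3\rho/\epsilon_j)}+C\delta^3\log(3\rho/\epsilon_j).
\]
The sum over $j\le n$ is bounded by the right side of~\eqref{eq:chain}.

The remaining increment $|\omega(\vartheta)-\omega(\pi_n\vartheta)|$ is at most $P_N(E)+P(E)$, where $E=\{g_\vartheta\ne g_{\pi_n\vartheta}\}$ has $P(E)\le C\delta^3$. The relative deviation inequality of Vapnik and Chervonenkis \citep[Theorem 5.1]{bbl} states that $P_N(E)-P(E)\le x\sqrt{P_N(E)}$ for all sets of a class, except with probability $4\mathcal S\exp(-Nx^2/4)$. Here $\mathcal S$ is the largest number of patterns of the class on $2N$ points, and in our case $\log\mathcal S\le Cd\log(1/\delta)$. On that event, $P_N(E)\le2P(E)+x^2$. Integrating the tail bound gives $\|\sup_EP_N(E)\|_{L^2}\le C\delta^3\log(1/\delta)$. This proves~\eqref{eq:chain}.

Part (a) is the case $\rho=A\delta$ and $\epsilon=\eta\delta$. For (b), let $S$ be the smallest value for which the bound holds. Taking $\epsilon=\rho=2^j\delta\le2$ in~\eqref{eq:chain} shows that the supremum of $|\omega|$ over the ball of that radius has $L^2$ norm at most $C2^{j/2}\delta^2$. The $j$-th dyadic shell therefore contributes at most $C2^{-j/4}$ to $\|S\|_{L^2}$. By~\eqref{eq:vc}, the region $\|\vartheta\|>1$ contributes at most $C\delta^{1/4}$.
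\end{proof}

\begin{prop}\label{prop:regular}
Assume~\ref{A1}, and let $0\le w_0(X)\le M$ have mean $w$. For $A\ge1$ and $\eta\in(0,1)$, there are $\tau>0$, depending only on $(A,\eta,M)$, and vectors $u_1,\dots,u_k$ of norm at most $2A$, with $k\le32M^2A^2/\eta^2$, such that
\[
\big|\E\big[w_0(X)|u^\top U|\big]-w\sqrt{2/\pi}\,\|u\|\big|\le\eta
\]
whenever $\|u\|\le2A$, $\|u\|_\infty\le\tau$, and $|u_j^\top u|\le\tau$ for all $j\le k$.
\end{prop}

\begin{proof}
Call $u$ admissible if $\|u\|\le2A$ and $\|u\|_\infty\le\tau$. For $\tau$ small enough, all admissible $u$ satisfy the first bound below, and all admissible $u,u'$ with $|u^\top u'|\le\tau$ satisfy the second:
\begin{equation}\label{eq:clt}
\big|\E|u^\top U|-\sqrt{2/\pi}\,\|u\|\big|\le\frac{\eta}{2M},\qquad\big|\Cov(|u^\top U|,|u'^\top U|)\big|\le\frac{\eta^2}{8M^2}.
\end{equation}
To see this, suppose there were counterexamples with $\tau\to0$, in any dimensions and designs. Pass to a subsequence along which the norms converge. By Lyapunov's central limit theorem, $u^\top U$ and $u'^\top U$ converge jointly to independent centered normal variables. An intercept contributes at most $\tau$ to each. By~\eqref{eq:moments}, the moments in~\eqref{eq:clt} also converge, which is a contradiction.

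Call an admissible $u$ bad if $|\Cov(w_0(X),|u^\top U|)|>\eta/2$. Let $u_1,\dots,u_k$ be any list of bad vectors with $|u_i^\top u_j|\le\tau$ for $i\ne j$. For a suitable choice of signs, the Cauchy--Schwarz inequality and~\eqref{eq:clt} give
\[
\frac{k^2\eta^2}{4}\le\Cov\Big(w_0(X),\sum_j\pm|u_j^\top U|\Big)^2\le M^2\Big(4A^2k+\frac{k^2\eta^2}{8M^2}\Big).
\]
Hence $k\le32M^2A^2/\eta^2$. Take a longest such list, which may be empty. A vector $u$ as in the statement is not bad, since otherwise it could be appended to the list. The first bound in~\eqref{eq:clt} completes the proof.
\end{proof}

\begin{prop}\label{prop:invariance}
In the setting of Section~\ref{app:general}, fix $A\ge1$ and $\eta\in(0,1)$. For all large $N$, the following holds for every nonempty nonrandom set $T$ of at most $(3A/\eta)^d$ points in the ball of radius $A$ that satisfies~\eqref{eq:incr}. With probability at least $1-C\exp(-c_{A,\eta}d)$,
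\[
\big|\max_TW-\sigma d^{-1/2}\,\E\max_TB\big|\le6\sqrt{\eta\log(3A/\eta)} .
\]
\end{prop}

\begin{proof}
Fix $h_0\in T$. For $h\in T$, let $R_i(h)$ be the value of $g_{\delta h}-g_{\delta h_0}$ at the $i$-th observation, minus its mean. Let $R_i'(h):=\sigma\sqrt\delta\,\{B_i(h)-B_i(h_0)\}$, for independent copies $B_i$ of $B$. Since $N\delta^3=d$,
\[
\E\max_T\sum_iR_i=N\delta^2\,\E\max_TW,\qquad\E\max_T\sum_iR_i'=N\delta^2\,\sigma d^{-1/2}\,\E\max_TB .
\]
By~\eqref{eq:incr} and polarization, the covariance matrices of $R_i$ and $R_i'$ differ entrywise by at most $3\eta\delta+C_A\delta^2$.

Let $\lambda:=L\delta$, for a constant $L$ chosen below, and let $\Gamma(y):=\lambda^{-1}\log\sum_{h\in T}e^{\lambda y(h)}$. Then
\[
0\le\Gamma(y)-\max_Ty\le\lambda^{-1}d\log(3A/\eta).
\]
Let $p_y$ be the probability vector proportional to $e^{\lambda y(h)}$. The Hessian of $\Gamma$ is $\lambda\{\mathrm{diag}(p_y)-p_yp_y^\top\}$, whose entries have absolute sum at most $2\lambda$. The third derivative of $s\mapsto\Gamma(y+sR)$ is $\lambda^2$ times the third central moment of $R$ under $p_{y+sR}$. Apply Jensen's inequality to the reciprocal of the normalizing constant. For $s\in[0,1]$, the absolute value of this derivative is then at most
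\[
8\lambda^2\sum_{h,h'}p_y(h)p_y(h')\,|R(h)|^3e^{\lambda|R(h)-R(h')|}.
\]
For fixed $y$, this has mean at most $C_A\lambda^2\delta$ when $R$ is $R_i$ or $R_i'$ and $\lambda\le1$. Indeed, the coordinates of $R_i$ are bounded by $2$, those of $R_i'$ are Gaussian, and all have variance at most $C_A\delta$.

Replace the $R_i$ by the $R_i'$ one at a time, and expand $\Gamma$ to third order around the sum of the other $N-1$ vectors. The first-order terms have mean zero. Summing the errors and dividing by $N\delta^2$ gives
\[
\big|\E\max_TW-\sigma d^{-1/2}\,\E\max_TB\big|\le\frac{\log(3A/\eta)}{L}+3L\eta+C_A(L+L^2)\delta .
\]
With $L:=\sqrt{\log(3A/\eta)/\eta}$, the right side is at most $5\sqrt{\eta\log(3A/\eta)}$ for large $N$.

It remains to prove concentration. We use the following standard form of the inequality of \citet{talagrand}. For a finite class of centered functions bounded by $2$, with variances at most $s^2$, let $Z$ be the maximum of their sums over the sample and $\bar Z$ the maximum absolute sum. Then
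\[
\PP(|Z-\E Z|\ge x)\le C\exp\Big(-\frac{x^2}{C(Ns^2+\E\bar Z+x)}\Big).
\]
For $Z=N\delta^2\max_TW$, we have $s^2\le MA\delta$, and $\E\bar Z\le C_AN\delta^2$ by Proposition~\ref{prop:chain}(b). Take $x=\eta N\delta^2$. The bound becomes $C\exp(-c_A\eta^2N\delta^3)=C\exp(-c_A\eta^2d)$. Since $\eta\le\sqrt{\eta\log(3A/\eta)}$, the proposition follows.
\end{proof}

\end{document}
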